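# RECO: Recompute While You Communicate, and the Limits of Replaying Synchronous SGD from Delayed Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** ACCO overlaps communication with gradient computation while aiming to preserve the dynamics of synchronous training. We determine how far these two goals are compatible. Consider SGD with batch size $B$, $L$-smooth sample losses, bounded variance and step size at most $1/(2L)$. Gradients cost one time unit each and become usable $D\approx\lambda B$ units later. The *replay error* of a method is the distance between the gradient it applies and the synchronous gradient on the same batch. Suppose a method hides a fraction $h<1/\lambda$ of the latency, where $1/h$ is not an integer. As $B\to\infty$, its best possible worst-case replay error is
$$\Theta\big(B^{-\lceil 1/h\rceil/2}\big).$$
The lower bound holds for all adaptive randomized methods in this model, on convex losses in high dimension. A new method, **RE**compute while you **CO**mmunicate (RECO), attains it. At full overlap with $D=B/2$, ACCO has error $\Theta(B^{-1/2})$. Given a Lipschitz Hessian and bounded fourth moments, changing one of its query points gives the optimal order $B^{-1}$.

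## 1 Introduction

A step of distributed data-parallel training (DDP) computes $B$ sample gradients and then waits a time $D$ for their aggregation. ACCO, introduced by Nabli et al. [1], fills the wait with gradients at predicted parameters. Its main attraction is that its training curves nearly coincide with those of DDP, without retuning. Its theory gives a convergence rate, but does not say how closely it follows DDP or how closely any overlapped method could.

Minimax convergence rates cannot settle this. Reducing the step time from $B+D$ to $\max\{B,D\}$ gains at most a factor of two, which such rates absorb in their constants [5, 6]. We therefore compare the vector given to the optimizer with the true batch gradient at the same parameters. We call their distance the replay error. The sampling noise has order $B^{-1/2}$, so an error of that order can change the expected loss by a constant factor at every batch size.

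In this work, we find the trade-off between replay error and hidden latency for large batches, when all gradients are subject to the delay. **(1)** For SGD on smooth sample losses, the supremum of the fractions of latency that can be hidden with error $O(B^{-(k+1)/2})$ is exactly $\min\{1/k,1/\lambda\}$. **(2)** RECO approaches this fraction. Its guarantee is uniform in time, needs no convexity, and covers every optimizer that is $1/(2L)$-Lipschitz in its gradient input. **(3)** For $D\le B/2$, it needs only two parameter vectors and two collectives per step. **(4)** The matching lower bound allows arbitrary query points, sample reuse, memory and randomization. **(5)** Under additional regularity, ACCO's replay error can be improved by a factor of order $\sqrt B$ on its own schedule, and by no more.

**Table 1.** Worst-case replay error for $D=\lfloor\lambda B\rfloor$, under the assumptions of Sec. 3.1. Reflected ACCO also needs the regularity in Proposition 4.

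| Method | Hidden fraction $h$ | Replay error |
|---|---|---|
| DDP | $0$ | $0$ |
| ACCO [1], $\lambda\le1/2$ | $1$ | $\Theta(B^{-1/2})$ |
| Reflected ACCO, $\lambda\le 1/2$ | $1$ | $O(B^{-1})$ |
| RECO | any $h<\min\{1/k,1/\lambda\}$ | $O(B^{-(k+1)/2})$ |
| Every method | any $h>1/k$ | $\Omega(B^{-k/2})$ |
| Every method | any $h>1/\lambda$ | $\Omega(1)$ |

## 2 Related work

**Overlapped training.** Delayed parameter updates [2] apply each gradient one step late. ACCO [1] predicts the next parameters from half a batch, and LACCO [3] extends this to local updates. Zmushko et al. [4] correct delayed updates by error feedback. These works compare training curves empirically, and their theory, where present, concerns convergence. From ACCO we take the idea of restarting every prediction from the true optimizer state.

**Lower bounds with delays.** The delayed oracle is studied in [5, 6], and accelerated methods for it appear in [7, 8]. Those results bound the optimization error. We know of no earlier trade-off between replay error and overlap. Our hard problem replaces the classical chain construction [14] by a tree, and its analysis rests on a new scheduling inequality. To handle randomized methods, we follow the approach of reducing adaptive queries to Krylov-type queries [15, 16], using progressive sampling of a random rotation [17].

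**Reproducing sequential computations.** SymSGD [9] approximates a sequential run in parallel through first-order model combiners. Parareal [10] corrects a cheap sequential solver with expensive evaluations at predicted states. Bal [11] studied it for stochastic equations, where each correction gains half an order. Our estimator is a correction of this kind, in the control-variate form of SVRG [12]. What is new is its schedule and the optimality of that schedule. The reflection in Sec. 4 is an antithetic cancellation, as in [13].

## 3 Method

### 3.1 Background and notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. The samples $\xi_{t,i}$, for $t\ge0$ and $1\le i\le B$, are i.i.d. The gradient of batch $t$ is
$$G_t(\theta)=\frac1B\sum_{i=1}^B\nabla F(\theta,\xi_{t,i}).$$
A deterministic optimizer has a state $s_t$ containing the parameters $\theta_t$. On input $g$, its next parameters are $\mathrm{Opt}(s_t,g)$. We assume throughout:

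- **(A1)** Each $\nabla F(\cdot,\xi)$ is $L$-Lipschitz.
- **(A2)** For all $\theta$, $\mathbb E\nabla F(\theta,\xi)=\nabla f(\theta)$ and $\|\nabla F(\theta,\xi)-\nabla f(\theta)\|_2\le\sigma$.
- **(A3)** $|\mathrm{Opt}(s,g)-\mathrm{Opt}(s,g')|\le\eta|g-g'|$, where $0<\eta L\le1/2$.

Assumption (A1) is stronger than the smoothness of $f$ used in [1], and the step-size range is the same. SGD and heavy-ball momentum with step size $\eta$ satisfy (A3).

**Delayed oracle.** Time consists of ticks $1,2,\dots$, and $D\ge1$ is an integer. At tick $i$, a method may query any point with any sample, including a sample already used or one from a future batch. The loss and gradient arrive at the end of tick $i+D$. Other computation is free. This covers clusters in which query points depend only on communicated gradients.

The method feeds vectors $\hat g_0,\hat g_1,\dots$ to the optimizer. It has *period* $P$ and *lag* $A$ if it determines each $\theta_t$ by time $tP+A$. Its *hidden fraction* $h$ and *replay error* $\mathcal E$ are defined by
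$$P=B+(1-h)D,\qquad \mathcal E=\sup_{t\ge0}\|\hat g_t-G_t(\theta_t)\|_2 .$$
We allow $h>1$, which requires skipping samples.

**DDP.** Here $\hat g_t=G_t(\theta_t)$ and $P=B+D$. For SGD, we denote the DDP iterates by
$$x_{t+1}=x_t-\eta G_t(x_t),\qquad x_0=\theta_0 .$$
On convex losses this update is nonexpansive. Every method driving SGD then satisfies
$$\|\theta_T-x_T\|_2\le\eta T\,\mathcal E. \tag{1}$$

**ACCO.** Let $B$ be even, and let $G_t',G_t''$ be the gradients of the two half-batches. Starting from $\tilde\theta_0=\theta_0$, ACCO with a fixed batch size uses
$$\tilde\theta_{t+1}=\mathrm{Opt}\big(s_t,G'_t(\tilde\theta_t)\big),\qquad \hat g_t=\tfrac12\big(G_t'(\tilde\theta_t)+G_t''(\theta_t)\big). \tag{ACCO}$$
If $D\le B/2$, it has period $B$ and lag $D$, so $h=1$.

### 3.2 RECO: recomputing to improve the next prediction

**A simple case.** Suppose $D<B$. While $\theta_t$ is in transit, we evaluate the first $D$ samples at a prediction. The remaining samples are evaluated at $\theta_t$. We then have two options.

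1. We communicate the whole batch and recompute its first $D$ samples while waiting. With a control variate, the next prediction is more accurate by a factor of order $\sqrt B$.
2. We start the next batch immediately and save $D$ ticks. The next prediction misses part of the batch, so its error returns to order $B^{-1/2}$.

RECO takes the second option once every $k$ steps. For $k=3$, the cycle is:

| Step | Error of the prediction used | First $D$ samples recomputed | Ticks saved |
|---|---|---|---|
| $t\equiv1$ | $O(B^{-1/2})$ | yes | $0$ |
| $t\equiv2$ | $O(B^{-1})$ | yes | $0$ |
| $t\equiv0$ | $O(B^{-3/2})$ | no | $D$ |

**RECO.** For general $D$, fix $k\ge1$ and a probe size $b\le B$. Choose integer savings $\mu_t\in[0,B-1]$, for $t\in\mathbb Z$, such that any $k$ consecutive ones sum to at most $D$. The simple case has $\mu_t=D$ if $k\mid t$, and $\mu_t=0$ otherwise.

Step $t$ has predictions $\theta_t^1,\dots,\theta_t^k$, and we write $\theta_t^{k+1}=\theta_t$. At $t=0$ they all equal $\theta_0$. Define
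$$\tau_t^j=\sum_{l=1}^{j-1}\mu_{t-l}\quad(1\le j\le k+1),\qquad \ell(i)=\max\{j:\tau_t^j<i\}.$$
The method sweeps positions $i=1,\dots,B+\tau_t^k$. At position $i$ it queries sample $\xi_{t,i}$, with the index read modulo $B$, at the point $\theta_t^{\ell(i)}$. Just before the first position using level $j$, it evaluates the *probe*
$$Q^j=\frac1b\sum_{i=1}^b\nabla F(\theta_t^j,\xi_{t,i}).$$
It sets $\hat g_t^1=Q^{\ell(1)}$ and, for $1\le j\le k$,
$$\hat g_t^{j+1}=Q^{\ell(\tau_t^j+B)}+\frac1B\sum_{i=\tau_t^j+1}^{\tau_t^j+B}\Big(\nabla F(\theta_t^{\ell(i)},\xi_{t,i})-Q^{\ell(i)}\Big). \tag{RECO}$$
Then $\theta_{t+1}^j=\mathrm{Opt}(s_t,\hat g_t^j)$. Only $\hat g_t=\hat g_t^{k+1}$ changes the optimizer state. Sweep $t$ starts at tick $u_t+1$, where
$$u_0=0,\qquad u_{t+1}=u_t+B+D+(k+1)b-\mu_t .$$

**Theoretical analysis.** Proofs are in Appendix A. Both bounds are governed by the period
$$P_k=B+\Big(1-\frac1k\Big)D .$$
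The DDP iterate contains terms in which $k$ samples from different batches act in succession. There are of order $B^k$ such terms, each of size about $B^{-k}$, and we make them orthogonal. Computing one requires a chain of queries separated by the latency. A counting argument shows that a period below $P_k$ by a constant fraction leaves a constant fraction of these chains incomplete.

Let $\mathcal E^*(h)$ be the minimax replay error for SGD. The infimum is over randomized methods with hidden fraction $h$ and lag $A$. The supremum is over problems of any dimension satisfying (A1) and (A2).

**Theorem 1 (Harmonic law).** *Fix $\lambda>0$, $\alpha\ge\lambda$ and $0<h<1+1/\lambda$. Let $D=\lfloor\lambda B\rfloor$ and $D\le A\le\alpha B$. The following hold as $B\to\infty$.*

*(a) If $k\ge0$ and $h<\min\{1/k,1/\lambda\}$, with $1/0=\infty$, then $\mathcal E^*(h)=O\big(\sigma(\eta L)^kB^{-(k+1)/2}\big)$.*

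*(b) If $k\ge1$ and $h>1/k$, then $\mathcal E^*(h)=\Omega(\sigma B^{-k/2})$. For $A=D$, the bound is $\Omega\big(\sigma(\eta L)^{k-1}B^{-k/2}\big)$.*

*(c) If $h>1/\lambda$, then $\mathcal E^*(h)=\Omega(\sigma)$.*

*Where a power of $\eta L$ is displayed, the constants depend only on $k,h,\lambda$. Elsewhere they may also depend on $\alpha$ and $\eta L$. In particular, if $h<1/\lambda$ and $1/h\notin\mathbb N$, then*
$$\mathcal E^*(h)=\Theta\big(\sigma B^{-\lceil1/h\rceil/2}\big).$$

Since $\alpha$ is arbitrary, no fixed number of extra start-up steps changes the thresholds. The theorem follows from two nonasymptotic statements.

**Proposition 2 (Upper bound).** *Assume (A1)–(A3) and $16\le b\le B$. Then RECO determines $\theta_t$ by time $u_t+D$, and*
$$\mathcal E\le\frac{\sigma}{\sqrt b}\Big(\frac{8\eta L}{\sqrt b}\Big)^k .$$

**Proposition 3 (Lower bound).** *Let $k\ge1$ and $1\le q\le B/k$ be integers. Take either $T=k$ and $n_T=k$, or $T\ge2k$ and $n_T=T-2k+1$. Suppose a randomized method outputs $\theta_T$ using only the answers to ticks $1,\dots,N$, where $N<n_T(P_k-q)$. Then some problem with convex $C^\infty$ losses satisfies (A1), (A2) and*
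$$\|\theta_T-x_T\|_2\ge\frac{\eta\sigma}{8T}\Big(\frac{\eta L}{8}\Big)^{T-1}\Big(\frac{\sqrt q}{B}\Big)^k .$$
*For any $T\ge1$, the same bound holds with $k=0$ if $N\le(T-1)(D+1)$.*

Proposition 3 applies even to methods that produce only the last iterate. It also shows that, at such a horizon, the iterates themselves deviate from DDP.

## 4 Consequences for ACCO

At full overlap there is no time for probes. Instead, we can use the second half-batch to cancel the displacement of the first:
$$\hat g_t=\tfrac12\big(G_t'(\tilde\theta_t)+G_t''(2\theta_t-\tilde\theta_t)\big). \tag{Reflected ACCO}$$
The prediction rule, the number of gradients and the communication schedule are unchanged.

**Proposition 4 (Full overlap).** *Assume (A1)–(A3), with $B$ even and $D\le B/2$.*

*(a) ACCO has $\mathcal E\le\eta L\sigma/\sqrt B$. With SGD, a one-dimensional quadratic gives $\mathcal E\ge\eta L\sigma/(2\sqrt B)$.*

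*(b) If $\nabla^2f$ is $\rho$-Lipschitz and (A2) holds with $\|\cdot\|_4$, then reflected ACCO has*
$$\mathcal E\le\frac{2\eta L\sigma+4\rho\eta^2\sigma^2}{B}.$$

**ACCO's error is visible in the loss.** On the quadratic in (a), with $\eta L=1/2$, ACCO's expected excess loss after two steps is exactly $1.05$ times that of DDP, for every even $B$. Reflected ACCO reproduces DDP exactly on this example.

**The order $1/B$ is optimal.** Let $8\mid B$, $P=B$ and $A=D=B/2$. Apply Proposition 3 with $k=T=2$ and $q=B/8$. By (1), every method has worst-case error
$$\mathcal E\ge\frac{\eta L\sigma}{2048\,B}.$$
The hard losses have noise bounded by $2\sigma$ and an $O(L^2/\sigma)$-Lipschitz Hessian. Building them with smaller values of $\sigma$ and $L$ therefore gives $\Omega(1/B)$ under the assumptions of (b), for any fixed $\rho>0$.

## Conclusion

In the delayed-oracle model, replaying SGD to order $B^{-(k+1)/2}$ allows at most a fraction $1/k$ of the latency to be hidden. RECO approaches this limit whenever $\lambda\le k$.

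The lower bounds concern replay on the same samples, and do not limit the final loss a method can reach. They exclude workers that use their own gradients before communicating them. Assumption (A3) is restrictive for Adam, whose Lipschitz constant can be large. We leave the exact error at the thresholds open, apart from the full-overlap case of Sec. 4, and we report no experiments.

## References

[1] A. Nabli, L. Fournier, P. Erbacher, L. Serrano, E. Belilovsky, E. Oyallon. ACCO: Accumulate while you communicate for communication-overlapped sharded LLM training. NeurIPS 2025. arXiv:2406.02613.

[2] J. Ren et al. ZeRO-Offload: Democratizing billion-scale model training. USENIX ATC 2021.

[3] D. Kopyshevskiy, B. Thérien, N. Pinto, E. Oyallon. LACCO: Local accumulation with computation–communication overlap. arXiv:2611.17991.

[4] P. Zmushko, E. Petrov, N. Abdullaev, M. Khrushchev, S. Horváth. One-step gradient delay is not a barrier for large-scale asynchronous pipeline parallel LLM pretraining. arXiv:2606.30634.

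[5] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. arXiv:1805.10222.

[6] Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. arXiv:1806.10188.

[7] N. Kluger, A. Attia, T. Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757.

[8] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, W. U. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444.

[9] S. Maleki, M. Musuvathi, T. Mytkowicz. Parallel stochastic gradient descent with sound combiners. arXiv:1705.08030.

[10] J.-L. Lions, Y. Maday, G. Turinici. A "parareal" in time discretization of PDE's. C. R. Acad. Sci. Paris, Série I, 332:661–668, 2001.

[11] G. Bal. Parallelization in time of (stochastic) ordinary differential equations. Preprint.

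[12] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS 2013.

[13] M. Giles, L. Szpruch. Antithetic multilevel Monte Carlo estimation for multi-dimensional SDEs without Lévy area simulation. Ann. Appl. Probab., 2014.

[14] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[15] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599.

[16] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[17] Y. M. Lu. Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. IEEE Trans. Inf. Theory, 2021.

## A Proofs

### A.1 Proof of Proposition 2

**Timing.** The definitions give
$$\tau_{t+1}^{j+1}=\mu_t+\tau_t^j,\qquad \tau_t^{k+1}\le D,\qquad \tau_t^{j+1}<\tau_t^j+B. \tag{2}$$
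Position $i$ is queried by tick $u_t+i+(k+1)b$. Since $\tau_t^k+\mu_t\le D$, sweep $t$ ends by tick $u_{t+1}$. Level $j$ is not used before tick $u_t+\tau_t^j+1$.

We show by induction that $\theta_t^j$ is known by time $u_t+\tau_t^j$, and $s_t$ by time $u_t+\tau_t^{k+1}$. This holds at $t=0$. If it holds at $t$, then $s_t$ and $\hat g_t^1$ are known by time $u_t+b+D\le u_{t+1}$. All answers needed for $\hat g_t^{j+1}$ arrive by time
$$u_t+\tau_t^j+B+(k+1)b+D=u_{t+1}+\tau_{t+1}^{j+1}.$$
This completes the induction. The schedule is therefore feasible, and $\theta_t$ is known by time $u_t+D$.

**Error.** Put
$$E_t^j=\max_{l\ge j}\|\theta_t^l-\theta_t\|_2,\qquad \delta_t^j=\|\hat g_t^j-G_t(\theta_t)\|_2,$$
so that $E_t^{k+1}=0$. All points $\theta_t^l$ depend only on batches before $t$.

Let $\phi^l(\xi)=\nabla F(\theta_t^l,\xi)-\nabla F(\theta_t,\xi)$, and let $\Phi^l$ be its average over the probe samples. A bar denotes subtraction of the conditional mean given the earlier batches. By (A1) and conditional independence,
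$$\|\Phi^l\|_2\le LE_t^l,\qquad \|\bar\phi^l(\xi_{t,i})\|_2\le LE_t^l,\qquad \|\bar\Phi^l\|_2\le LE_t^l/\sqrt b .$$
Substituting $Q^l=Q^{k+1}+\Phi^l$ into (RECO) gives
$$\hat g_t^{j+1}-G_t(\theta_t)=\Phi^{\ell(\tau_t^j+B)}+\frac1B\sum_i\bar\phi^{\ell(i)}(\xi_{t,i})-\frac1B\sum_i\bar\Phi^{\ell(i)} .$$
The sums run over $B$ consecutive positions. Each sample thus occurs once, and the terms of the first sum are conditionally independent and centered. All levels in the sums are at least $j$, and $\ell(\tau_t^j+B)\ge j+1$ by (2). Hence
$$\delta_t^{j+1}\le LE_t^{j+1}+\frac{2L}{\sqrt b}E_t^j,\qquad \delta_t^1\le LE_t^1+\frac\sigma{\sqrt b}. \tag{3}$$
The second bound uses $\|Q^{k+1}-G_t(\theta_t)\|_2^2\le\sigma^2(1/b-1/B)$.

Set $\kappa=8\eta L/\sqrt b\le1$ and $\varepsilon_j=4\eta\sigma\kappa^{j-1}/\sqrt b$. Suppose $E_t^j\le\varepsilon_j$ for all $j\le k$, which holds at $t=0$. For these $j$, (3) gives
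$$\eta\delta_t^j\le\frac{\varepsilon_j}2+\frac{\varepsilon_j}4,\qquad \eta\delta_t^{k+1}\le\frac{\kappa\varepsilon_k}4\le\frac{\varepsilon_j}4 .$$
By (A3), $\|\theta_{t+1}^j-\theta_{t+1}\|_2\le\eta(\delta_t^j+\delta_t^{k+1})\le\varepsilon_j$. Since $\varepsilon_j$ is nonincreasing in $j$, this gives $E_{t+1}^j\le\varepsilon_j$. Consequently, for every $t$,
$$\delta_t^{k+1}\le\frac{\kappa\varepsilon_k}{4\eta}=\frac{\sigma\kappa^k}{\sqrt b}.\qquad\blacksquare$$

### A.2 A scheduling inequality

Let $a_1,a_2,\dots$ be a sequence of labels from $\{1,\dots,M\}$ in which every label occurs infinitely often. Later, $a_i$ will be the sample queried at tick $i$. Words are formed from labels and a wildcard $*$. Their *completion times* are defined by
$$c(\varnothing)=-D,\qquad c(w*)=c(w)+D+1,\qquad c(wa)=\min\{i>c(w)+D:a_i=a\}.$$
Fix disjoint sets $\mathcal B_0,\dots,\mathcal B_{T-1}$ of $B$ labels each. A word $w_0\cdots w_{t-1}$ has *type* $(t,j)$ if $w_s\in\mathcal B_s\cup\{*\}$ for all $s$, and exactly $j$ of its letters are labels.

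**Lemma 5.** *For $k\ge1$ and $q,T,n_T$ as in Proposition 3, at least $q^k$ words of type $(T,k)$ satisfy $c(w)\ge n_T(P_k-q)$.*

*Proof.* For $t\le T$ and $0\le j\le\min\{t,k\}$, let $p(t,j)$ be the $q^j$-th largest completion time among words of type $(t,j)$, counted with multiplicity. We must bound $p(T,k)$ from below. Three facts hold whenever their terms are defined.

**(i)** $p(t+1,j)\ge p(t,j)+D+1$.

This follows by appending a wildcard.

**(ii)** More than $B-q$ labels of $\mathcal B_t$ occur in the *window*
$$W(t,j)=\big(p(t,j-1)+D,\ p(t+1,j)\big].$$

Otherwise, choose $q$ absent labels. Append each to $q^{j-1}$ words of type $(t,j-1)$ with completion time at least $p(t,j-1)$. The resulting $q^j$ words all complete strictly after $p(t+1,j)$, contradicting its definition.

**(iii)** $p(t,j+1)\ge p(t,j)$.

Take $q^j$ words of type $(t,j)$ with completion time at least $p(t,j)$. Replace the first wildcard of each by any of the $B$ admissible labels. This cannot decrease the completion time. Each new word arises at most $j+1\le k$ times, so we obtain at least $q^jB/k\ge q^{j+1}$ words.

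If $T=k$, applying (ii) to $W(j-1,j)$ for $j=1,\dots,k$ gives
$$p(k,k)\ge-D+k(D+B-q)=k(P_k-q).$$

Now let $T\ge2k$ and $I=\{k,\dots,T-k\}$, so that $|I|=n_T$. For $t\in I$, consider the windows $W(t,j)$ with $1\le j\le k$. For $1\le j\le k-1$, also consider the *gaps of level $j$*,
$$\Gamma(t,j)=\big(p(t,j),\ p(t,j)+D\big].$$
By (i) and (ii), $p$ increases along both moves $(t,j)\to(t+1,j)$ and $(t,j)\to(t+1,j+1)$. Thus $p(t+1,j)\le p(T,k)$ for $t\in I$ and $j\ge1$. All these windows and gaps therefore lie in $[1,p(T,k)]$. By (i), gaps of the same level are disjoint.

For a tick $i$, let $H_i$ be the set of levels having a gap that contains $i$. If $a_i\in\mathcal B_t$ with $t\in I$, let $J_i=\{j:i\in W(t,j)\}$. Otherwise let $J_i=\varnothing$. We claim that
$$|J_i|+|H_i|\le k. \tag{4}$$
This is clear if $J_i$ is empty. Otherwise $J_i$ is an interval of integers, by (iii). If $j,j+1\in J_i$, then
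$$p(t,j)+D<i\le p(t+1,j).$$
By (i), no gap of level $j$ meets this range, so $j\notin H_i$. This excludes $|J_i|-1$ of the $k-1$ levels and proves (4).

Sum (4) over $1\le i\le p(T,k)$. Fact (ii) and the disjointness of the gaps give
$$k\,p(T,k)\ge n_Tk(B-q)+n_T(k-1)D=k\,n_T(P_k-q).\qquad\blacksquare$$

### A.3 The hard problem

Samples are uniform labels in $\{1,\dots,M\}$, with $M=(TB)^2$. With probability at least $1/2$, the first $TB$ samples are distinct. In that case, let $\mathcal B_t$ be the set of labels in batch $t$.

Let $n$ be the number of nonempty words of length at most $T$. Put $N'=N+D+1$ and $m=2nN'$. A parameter is a matrix $X\in\mathbb R^{n\times m}$, with one row $X_w$ for each such word. Fix a unit vector $v\in\mathbb R^m$, set $R=2\sigma/(LT)$, and define the constant $X_\varnothing=Rv$. For a label or wildcard $a$, let
$$\Delta_a(X)=(X_{wa}-X_w)_{\operatorname{length}(w)<T}.$$
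The linear part of this affine map is a difference of two row selections, so its norm is at most $2$.

Fix a smooth nonincreasing function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define $\psi(Z)=\Psi(|Z|)$, where $\Psi(0)=\Psi'(0)=0$ and $\Psi''(z)=\chi(z/(TR))$. Then:

- $\psi(Z)=|Z|^2/2$ for $|Z|\le TR$;
- $\nabla\psi(Z)$ is a scalar multiple of $Z$, of norm at most $2TR$;
- the Hessian eigenvalues $\Psi''(z)$ and $\Psi'(z)/z$ lie in $[0,1]$, and the third derivative is $O(1/(TR))$.

The loss is
$$\hat F(X,a)=\frac L8\Big(\tfrac12|\Delta_*(X)|^2+\psi(\Delta_a(X))\Big).$$
It is convex, $C^\infty$ and $L$-smooth, with an $O(L^2/\sigma)$-Lipschitz Hessian. The part of its gradient that depends on $a$ has norm at most $(L/8)\cdot2\cdot2TR=\sigma$. So (A1) and (A2) hold, and the noise is bounded by $2\sigma$.

**Lemma 6.** *Run DDP on $\hat F$ from $X^{(0)}=0$, and suppose the first $TB$ samples are distinct. For every word $w$ of type $(T,k)$,*
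$$X^{(T)}_w=\omega v,\qquad \omega=R(\eta L/8)^TB^{-k}.$$

*Proof.* The update is nonexpansive, and $|\nabla\hat F(0,a)|=\sqrt2LR/8$. Hence $|X^{(t)}|\le tR/2$, and $|\Delta_a(X^{(t)})|\le(1+t)R\le TR$ for $t<T$. The run therefore uses only the quadratic part of $\psi$.

By induction, the rows of $X^{(t)}$ indexed by words longer than $t$ vanish. For a word $w$ of length $t$, the update then gives
$$X^{(t+1)}_{w*}=\frac{\eta L}{8}X_w^{(t)},\qquad X^{(t+1)}_{wa}=\frac{\eta L}{8B}X_w^{(t)}\quad(a\in\mathcal B_t).$$
Multiplying these factors along the word proves the lemma. $\blacksquare$

### A.4 Proof of Proposition 3

Let $U$ be a Haar-distributed orthogonal map of $\mathbb R^{n\times m}$. We run the method on $F(\theta,a)=\hat F(U\theta,a)$ from $\theta_0=0$, so that $Ux_T=X^{(T)}$.

Fill idle ticks with arbitrary queries, and regard $\theta_T$ as the query of tick $N'$. Let $a_i$ be the label queried at tick $i\le N'$. Extend this sequence so that every label occurs infinitely often. Whether $c(w)\le i$ depends only on $a_1,\dots,a_i$.

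**Lemma 7.** *Fix the samples and the method's random seed. On an enlarged probability space there is a random subspace $\mathcal R\subset\mathbb R^m$ such that $\mathbb E\operatorname{dist}(v,\mathcal R)^2\ge1/2$, and $(U\theta_T)_w\in\mathcal R$ whenever $c(w)>N$.*

*Proof.* We use a standard property of Haar measure (see [17], and [16, Theorem 3.1] for the one-sided form). Suppose products $Uz$ or $U^\top y$ are observed one at a time, each input being a function of earlier observations. Conditionally on the observations, $U$ is uniform among the orthogonal maps consistent with them. This follows by induction: conditioning a Haar isometry on one image or preimage leaves a Haar isometry between the orthogonal complements.

Let $z_i$ be the query of tick $i$, and put $X_i=Uz_i$ and $Y_i=\nabla\hat F(X_i,a_i)$. The answer consists of $\hat F(X_i,a_i)$ and $U^\top Y_i$. At tick $i$, we first observe $U^\top Y_{i-D-1}$, if $i>D+1$, and then $Uz_i$. Each input is a function of earlier observations.

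Just before $Uz_i$ is observed, the action of $U^\top$ is known on
$$\mathcal K=\operatorname{span}(X_1,\dots,X_{i-1},Y_1,\dots,Y_{i-D-1}).$$
The component of $z_i$ in $U^\top\mathcal K$ is mapped into $\mathcal K$. The remaining component, if nonzero, is mapped to a uniformly random direction in $\mathcal K^\perp$. We may generate this direction by projecting a fresh standard Gaussian matrix $Z_i\in\mathbb R^{n\times m}$ onto $\mathcal K^\perp$. We draw $Z_i$ even when it is not needed. By induction,
$$X_i\in\operatorname{span}(Z_1,\dots,Z_i,Y_1,\dots,Y_{i-D-1}). \tag{5}$$

Let $\mathcal R$ be the span of all rows of $Z_1,\dots,Z_{N'}$. Its law is rotation invariant, and its dimension is at most $nN'=m/2$. Hence $\mathbb E\operatorname{dist}(v,\mathcal R)^2\ge1/2$.

We now prove by induction on $i$ that
$$c(w)>i-D-1\ \Longrightarrow\ (X_i)_w\in\mathcal R,\qquad\quad c(w)>i\ \Longrightarrow\ (Y_i)_w\in\mathcal R .$$
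The first implication follows from (5) and the second implication at earlier ticks.

For the second, write $w=w'a$ and suppose $c(w)>i$. Row $w$ of $Y_i$ is a linear combination of the rows of $X_i$ at $w$, at one-letter extensions of $w$, and, only if $a\in\{*,a_i\}$, at $w'$. The word $w$ and its extensions complete after tick $i$, so their rows lie in $\mathcal R$. If $a\in\{*,a_i\}$, then $c(w')>i-D-1$, since otherwise $c(w)\le i$. In particular $w'\ne\varnothing$, and its row also lies in $\mathcal R$.

The first implication at $i=N'$ proves the lemma. $\blacksquare$

Suppose the first $TB$ samples are distinct. Lemma 5 holds for every label sequence, including one chosen adaptively. So at least $q^k$ words of type $(T,k)$ have $c(w)>N$. For $k=0$, the word made of $T$ wildcards serves the same purpose, since it completes at time $(T-1)(D+1)+1>N$.

By Lemmas 6 and 7,
$$|\theta_T-x_T|^2\ge q^k\omega^2\operatorname{dist}(v,\mathcal R)^2 .$$
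Averaging over $U$, the seed and the samples gives $\mathbb E|\theta_T-x_T|^2\ge q^k\omega^2/4$. Some fixed $U$ therefore satisfies
$$\|\theta_T-x_T\|_2\ge\frac{q^{k/2}\omega}2=\frac{\eta\sigma}{8T}\Big(\frac{\eta L}{8}\Big)^{T-1}\Big(\frac{\sqrt q}{B}\Big)^k.\qquad\blacksquare$$

### A.5 Proof of Theorem 1

**(a)** For $k=0$, run DDP on the first $b=\lfloor B-hD\rfloor=\Theta(B)$ samples of each batch. Its period is $b+D\le P$, and its error is at most $\sigma/\sqrt b$.

For $k\ge1$, run RECO with
$$\mu_t=\mu=\min\{B-1,\lfloor D/k\rfloor\},\qquad b=\Big\lfloor\frac{\mu-hD}{k+1}\Big\rfloor .$$
Since $h<\min\{1/k,1/\lambda\}$, we have $b=\Theta(B)$. Also $u_t\le tP$, so Proposition 2 gives the claim.

**(b)** The iterate $\theta_T$ uses only the answers to the first $N=\lfloor TP+A\rfloor-D$ ticks. Take
$$q=\big\lfloor\min\{B/k,\ (h-1/k)D/2\}\big\rfloor=\Theta(B),$$
so that $P_k-q\ge P+q$.

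If $A=D$, take $T=k$. Then $N\le kP<k(P_k-q)$.

For general $A\le\alpha B$, choose $T\ge2k$, independent of $B$, such that $Tq>2k(B+D)+A$ for all large $B$. Then
$$n_T(P_k-q)\ge T(P+q)-2k(B+D)>N .$$
In both cases, Proposition 3 and (1) give
$$\mathcal E^*(h)\ge\frac{\sigma}{8T^2}\Big(\frac{\eta L}8\Big)^{T-1}\Big(\frac{\sqrt q}B\Big)^k .$$

**(c)** Put $\gamma=(h\lambda-1)/2$. For large $B$ we have $P\le D-\gamma B$. With $T=\lceil\alpha/\gamma\rceil$, this gives $N\le(T-1)D$. Apply Proposition 3 with $k=0$, and then (1).

The last assertion follows from (a) with $k=\lceil1/h\rceil-1$ and (b) with $k=\lceil1/h\rceil$. $\blacksquare$

### A.6 Proof of Proposition 4

Put $e_t=\theta_t-\tilde\theta_t$ and $\nu_t=\frac12\big(G_t''(\theta_t)-G_t'(\theta_t)\big)$. Given the earlier batches, $\nu_t$ is an average of $B$ independent centered vectors, so $\|\nu_t\|_2\le\sigma/\sqrt B$. For both methods, (A1) and (A3) give
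$$|e_{t+1}|\le\eta\,|\hat g_t-G'_t(\tilde\theta_t)|\le\tfrac12|e_t|+\eta|\nu_t|. \tag{6}$$
Hence $\|e_t\|_2\le2\eta\sigma/\sqrt B$.

**(a)** ACCO satisfies $|\hat g_t-G_t(\theta_t)|\le L|e_t|/2$, which gives the upper bound.

For the example, take $F(\theta,\xi)=L\theta^2/2+\xi\theta$, with $\xi$ uniform on $\{\pm\sigma\}$ and $\theta_0=0$. Then $e_1=-\eta\nu_0$, so $\hat g_1-G_1(\theta_1)=\eta L\nu_0/2$. Since $\|\nu_0\|_2=\sigma/\sqrt B$, the lower bound follows.

Moreover, $\theta_2=x_2-\eta^2L\nu_0/2$, and $\nu_0$ is uncorrelated with $x_2$. As $\mathbb Ex_2^2=\eta^2\sigma^2\big(1+(1-\eta L)^2\big)/B$, we obtain
$$\frac{\mathbb Ef(\theta_2)}{\mathbb Ef(x_2)}=1+\frac{(\eta L)^2}{4\big(1+(1-\eta L)^2\big)}.$$
This equals $1.05$ at $\eta L=1/2$.

**(b)** Expanding the fourth power gives $\mathbb E|\nu_t|^4\le3\sigma^4/B^2$. By (6), $\|e_t\|_4^2\le4\sqrt3\,\eta^2\sigma^2/B$.

Given the earlier batches, $\hat g_t-G_t(\theta_t)$ is an average of $B$ independent vectors of norm at most $L|e_t|$. Its conditional mean is
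$$\tfrac12\big(\nabla f(\theta_t-e_t)+\nabla f(\theta_t+e_t)\big)-\nabla f(\theta_t),$$
which has norm at most $\rho|e_t|^2/2$. Therefore
$$\|\hat g_t-G_t(\theta_t)\|_2\le\frac{L\|e_t\|_2}{\sqrt B}+\frac\rho2\|e_t\|_4^2\le\frac{2\eta L\sigma+4\rho\eta^2\sigma^2}{B}.\qquad\blacksquare$$

## B Implementation details

Each $\hat g_t^j$ is a linear combination of sample gradients with coefficients known in advance. It therefore needs one collective of one vector. Levels that the next sweep does not use need not be formed. For general $D$, RECO uses at most $k+1$ collectives per step, and several may be in flight together.

For $D\le B/2$, take $\mu_t=D$ if $k\mid t$, and $\mu_t=0$ otherwise. Then $u_t\le t\big(P_k+(k+1)b\big)$, and every $\tau_t^j$ is $0$ or $D$. Each sweep uses just two points: one prediction for its first $D$ positions, and $\theta_t$ afterwards.

By the timing argument of Sec. A.1, the collective for the next prediction can occupy $(u_{t+1}-D,\,u_{t+1}]$, and the collective for the true update can occupy $(u_{t+1},\,u_{t+1}+D]$. Since $u_{t+1}-u_t\ge B\ge2D$, no two collectives overlap. In this regime, RECO approaches the limit $1/k$ with the same number of collectives as ACCO, on a single communication stream.
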